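# Optimal Error Probability up to One Half for Invariant Causal Prediction with Separately Decoded Gaussian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goddard, Xiang and Soloveychik studied a Gaussian model of invariant causal prediction in which the coefficients are known, the support is a uniformly random subset of $m$ predictors, and every environment must recover it from its own data. Assuming independent noise across environments, we prove that all designs and decoders satisfy
$$P_{\rm err}\ge\min\Big\{\tfrac12,\ 1-\prod_{e,i}\Phi(\delta_{e,i})\Big\},$$
where $2\delta_{e,i}$ is the norm, in noise units, of the contribution of predictor $i$ in environment $e$. Under their codeword power constraint, with at least $m$ samples per environment, this gives the optimal error probability and all optimal schemes whenever the optimum is below $1/2$. The constant $1/2$ cannot be raised for any $m$: with many environments, there is a range of powers in which a parity decoder has error tending to $1/2$ and minimum distance decoding has error tending to $1$. The main tool bounds the success probabilities of an arbitrary decoder, at all supports at once, by products of success probabilities of single-bit tests.

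## I. Introduction

Invariant causal prediction (ICP) [1] looks for the predictors whose relation to a response is the same in every environment. Goddard, Xiang and Soloveychik [2] examined its limits in the model
$$Y^e=X^e\gamma^*+N^e,\qquad N^e\sim\mathcal N(0,\sigma^2I),\qquad e\in\mathcal E,\tag{1}$$
where $X^e=[x^e_1,\dots,x^e_m]\in\mathbb R^{n_e\times m}$ is deterministic. Each environment acts as a Gaussian multiple access channel (MAC) with a shared codebook and an unknown number of senders. An error occurs unless every environment recovers the support of $\gamma^*$. Extending their earlier work [3] and an argument of Shannon [4], they gave three lower bounds on the error probability and left open which codes are optimal.

Their bounds retain only the hardest environment, and only one competitor for each support. Other results on Gaussian signal sets do not close this gap. Mulgund's resolution of the weak simplex conjecture [5] concerns one sender and one receiver. Mourtada's comparison theorem [6] orders two signal sets when one is a contraction of the other, but orthogonalizing a design lengthens some distances and shortens others. The closest work on several receivers is on local simultaneous state discrimination [7], [8], discussed in Section II-B.

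We account for all environments and all predictors together. For independent noises, known coefficients, a uniform support and $n_e\ge m$, our bound under the codeword power constraint is attained whenever it is below $1/2$. In that range orthogonal designs with minimum distance decoding (MDD) are optimal. We show by examples that beyond $1/2$ both MDD and orthogonal designs can be suboptimal. We do not determine the exact optimum beyond $1/2$, or for $n_e<m$, although the lower bounds hold there too.

## II. Problem Formulation

As in [2], the support $S^*$ is uniform over the subsets of $\{1,\dots,m\}$, and $\gamma_i^*=w_i\mathbf 1\{i\in S^*\}$ for a known vector $w$. With $\hat S_e$ the estimate made in environment $e$,
$$P_{\rm err}=\mathsf P\{\hat S_e\ne S^*\text{ for some }e\in\mathcal E\}.\tag{2}$$
Let $L=|\mathcal E|$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\varphi_n$ for the density in $\mathbb R^n$.

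Identify a support $S$ with $s\in\{\pm1\}^m$, where $s_i=1$ exactly when $i\in S$. Let $s_{-i}$ be $s$ with coordinate $i$ deleted. After subtracting $\frac12\sum_iw_ix_i^e$ and dividing by $\sigma$, the observation becomes
$$\sum_{i=1}^ms_ia^e_i+Z^e,\qquad a_i^e=\frac{w_ix_i^e}{2\sigma},\qquad Z^e\sim\mathcal N(0,I).\tag{3}$$
Put $\delta_{e,i}=\|a_i^e\|$.

**Remark 1.** We assume throughout that every $\delta_{e,i}$ is positive. This is weaker than the no-collision assumption of [2].

### A. Comments on the Assumptions

**Decoders (separate vs. pooled):** The estimate $\hat S_e$ may use $Y^e$, all the designs, and private randomness, but not the other responses. The bounds of [2] rest on the same restriction.

**Noise (independent vs. dependent):** We take the $N^e$ to be independent of one another and of $S^*$. This is the usual sampling assumption. Independence across environments is not needed in [2], where one environment is used at a time. Writing $p_e(s)=\mathsf P\{\hat S_e=s\mid S^*=s\}$, we get
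$$1-P_{\rm err}=2^{-m}\sum_s\prod_ep_e(s).\tag{4}$$

**Parameters (known vs. unknown):** Our lower bounds let the decoders know $w$ and $\sigma$, so they also hold when these are unknown. They are nondecreasing in $\sigma$, which may therefore be replaced by a known lower limit $\sigma_{\min}$.

### B. ICP vs. Simultaneous State Discrimination

Maximizing (4) is a classical instance of the game introduced by Majenz, Ozols, Schaffner and Tahmasbi [7]. For one bit seen through two binary symmetric channels with crossover probability $\alpha\le1/2$, they found the value $\max\{(1-\alpha)^2,1/2\}$. Escolà-Farràs et al. [8] studied parallel repetitions of such games and showed that strategies built from error-correcting codes help. Three features shape our problem.

1. The $m$ bits interfere with one another, and the channel itself is to be optimized.
2. Given the other decoders, the best decoder in environment $e$ is the maximum a posteriori rule for the prior proportional to $\prod_{e'\ne e}p_{e'}$. This prior need not be uniform or a product.
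3. For such priors interference can help. Parallel columns separate the empty support from the full support better than orthogonal columns do.

A bound on the average error of a single MAC is therefore not enough. We need to control the whole vector $(p_e(s))_s$.

## III. Lower Bounds on Error Probability

The first bound concerns one environment and involves no prior. The other two follow from it.

**Bound I (product domination):** A threshold test between $\mathcal N(\delta,1)$ and $\mathcal N(-\delta,1)$ has success probabilities $\Phi(\delta+t)$ and $\Phi(\delta-t)$. We place one such test on each edge of the cube $\{\pm1\}^m$.

**Proposition 1.** *Let $a_1,\dots,a_m\in\mathbb R^n$ have norms $\delta_i>0$. Consider any randomized decoder of $s$ from $\sum_is_ia_i+Z$, where $Z\sim\mathcal N(0,I)$, and let $p(s)$ be its success probability at $s$. There are functions $t_i:\{\pm1\}^{m-1}\to[-\infty,\infty]$ such that*
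$$p(s)\le\prod_{i=1}^m\Phi\big(\delta_i+s_it_i(s_{-i})\big)\qquad\text{for every }s.\tag{5}$$

The proof is in Appendices C and D. For orthogonal columns and a maximum a posteriori rule, (5) is immediate, because $s$ must win $m$ independent comparisons with its neighbors. For general columns these comparisons can be positively correlated, and the thresholds have to be found in another way.

Assouad's lemma [9] adds the errors of single-bit tests to bound the expected number of wrong bits. Proposition 1 gives a multiplicative counterpart for exact recovery, on any family of supports.

**Corollary 1.** *Let $\mathcal C$ be a nonempty family of supports, and let $f_i$ be the fraction of $S\in\mathcal C$ for which $S\triangle\{i\}\in\mathcal C$. Then*
$$\min_{s\in\mathcal C}\prod_ep_e(s)\le\prod_{e,i}\Phi(\delta_{e,i})^{f_i}.$$

*Proof.* Multiply (5) over $s\in\mathcal C$ and over $e$. An edge with both ends in $\mathcal C$ contributes $\Phi(\delta+t)\Phi(\delta-t)\le\Phi(\delta)^2$, since $\Phi$ is log-concave. The other factors are at most $1$. Take the $|\mathcal C|$-th root. ∎

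**Bound II (data dependent bound):** To pass to the average in (4), we use a scalar inequality proved in Appendix B.

**Lemma 1.** *Let $\delta>0$, and define the real number $N>1$ by $\Phi(\delta)^N=1/2$. Then $\Phi(\delta+t)^N+\Phi(\delta-t)^N\le1$ for all $t\in[-\infty,\infty]$.*

**Proposition 2.** *In the setting of Section II, all designs and decoders satisfy*
$$P_{\rm err}\ge\min\Big\{\frac12,\ 1-\prod_{e\in\mathcal E}\prod_{i=1}^m\Phi\Big(\frac{\|w_ix_i^e\|}{2\sigma}\Big)\Big\}.\tag{6}$$
*If the right side is below $1/2$, equality holds if and only if every $X^e$ has orthogonal columns and every decoder agrees with MDD almost everywhere.*

*Proof.* Apply Proposition 1 in each environment, and call the factors in (5) $\beta_{e,i}(s)$. Set
$$\epsilon_{e,i}=-\log_2\Phi(\delta_{e,i}),\qquad\Lambda=\sum_{e,i}\epsilon_{e,i},\qquad\xi_{e,i}(s)=2\beta_{e,i}(s)^{1/\epsilon_{e,i}}.$$
Averaging first over $s_i$, Lemma 1 shows that each $\xi_{e,i}$ has mean at most $1$ under the uniform distribution.

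If $\Lambda\le1$, the weighted arithmetic–geometric mean inequality gives
$$\prod_ep_e\le\prod_{e,i}\beta_{e,i}=2^{-\Lambda}\prod_{e,i}\xi_{e,i}^{\epsilon_{e,i}}\le2^{-\Lambda}\Big(1-\Lambda+\sum_{e,i}\epsilon_{e,i}\xi_{e,i}\Big).\tag{7}$$
Hence (4) is at most $2^{-\Lambda}=\prod_{e,i}\Phi(\delta_{e,i})$. If $\Lambda>1$, then
$$\prod_ep_e\le\prod_{e,i}\beta_{e,i}^{1/\Lambda}\le\frac12\sum_{e,i}\frac{\epsilon_{e,i}}\Lambda\,\xi_{e,i},$$
and (4) is at most $1/2$. This proves (6).

With orthogonal columns, MDD makes $mL$ independent sign decisions, which succeed with probabilities $\Phi(\delta_{e,i})$. This gives equality. The converse is proved in Appendix E. ∎

**Bound III (under the power constraint):** The codeword power constraint of [2] is
$$\sum_{i=1}^m\|w_ix_i^e\|^2\le mn_eP_e\qquad\text{for all }e.\tag{8}$$
Put $\bar\delta_e=\sqrt{n_eP_e}/(2\sigma)$, so that (8) reads $\sum_i\delta_{e,i}^2\le m\bar\delta_e^2$. Let $P^*_{\rm err}$ be the infimum of $P_{\rm err}$ over all designs obeying (8) and all decoders.

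**Proposition 3.** *In the setting of Section II,*
$$P^*_{\rm err}\ge\min\Big\{\frac12,\ 1-\prod_{e\in\mathcal E}\Phi(\bar\delta_e)^m\Big\}.\tag{9}$$
*Suppose that $n_e\ge m$ for all $e$. If $\prod_e\Phi(\bar\delta_e)^m\ge1/2$, then (9) is an equality. If this product exceeds $1/2$, a scheme is optimal exactly when, in every environment, the vectors $w_ix_i^e$ are orthogonal with squared norm $n_eP_e$ and the decoder is MDD almost everywhere.*

*Proof.* Since $\ln\Phi$ is strictly concave and strictly increasing,
$$\prod_i\Phi(\delta_{e,i})\le\Phi\Big(\frac1m\sum_i\delta_{e,i}\Big)^m\le\Phi(\bar\delta_e)^m,$$
with equality throughout only if every $\delta_{e,i}$ equals $\bar\delta_e$. Now apply Proposition 2. Orthogonal columns exist when $n_e\ge m$. ∎

In this range, Proposition 3 answers the question about optimal codes in [2]. In particular, the simplex codes simulated there are strictly suboptimal under (8).

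## IV. Algorithms and Comparisons

### A. Algorithms

MDD is Algorithm 1 of [2]. When it fails more often than not, the environments may do better by giving up half of the supports in advance. The following is a code-based strategy in the sense of [8]. It uses the single parity-check code with Wagner's decoding rule [11], and it needs $n_e\ge m$.

> **Algorithm 1 (parity decoder in environment $e$).**
> Use orthogonal vectors $w_ix_i^e$ of squared norm $n_eP_e$.
> 1. Compute $z_i=\langle Y^e-\frac12\sum_jw_jx_j^e,\ w_ix_i^e\rangle$ and $\hat s_i=\operatorname{sgn}z_i$.
> 2. If $\prod_i\hat s_i=-1$, flip the sign with the smallest $|z_i|$.
> 3. Return $\hat s$.

The output maximizes $\langle s,z\rangle$ subject to $\prod_is_i=1$. Suppose the true $s$ satisfies this constraint. Every competitor differs from it on a disjoint union of pairs, so the output is correct if $s_iz_i+s_jz_j>0$ for all $i<j$. Each of these events fails with probability $\Phi(-\sqrt2\,\bar\delta_e)$. Therefore
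$$P_{\rm err}\le\frac12+\frac12\binom m2\sum_e\Phi(-\sqrt2\,\bar\delta_e).\tag{10}$$

### B. Comparison of the Bounds

Under (8), Proposition 2 of [2] gives the lower bound
$$\max_e\sum_{j=1}^{m-1}2^{j-m}\,\Phi\Big(-\bar\delta_e\sqrt{\tfrac{j2^j}{2^j-1}}\Big).\tag{11}$$
This is at most $\max_e\Phi(-\sqrt2\,\bar\delta_e)$, so (9) is always larger. Fix $m\ge2$ and $L$, and let $n_e=n\to\infty$ with $P_e=P$. Then (11) decays with exponent $P/(4\sigma^2)$, while Proposition 3 shows that the true exponent is $P/(8\sigma^2)$.

The table evaluates the formulas for $m=3$ and $\bar\delta_e=\bar\delta$.

| $L$ | $\bar\delta$ | Bound (11) | Bound (9) | Achieved |
|---|---|---|---|---|
| 2 | 2 | $8.6\times10^{-4}$ | 0.129 | 0.129 (MDD) |
| 2 | 3 | $3.0\times10^{-6}$ | 0.0081 | 0.0081 (MDD) |
| 100 | 3 | $3.0\times10^{-6}$ | 0.333 | 0.333 (MDD) |
| 100 | 2.5 | $6.2\times10^{-5}$ | 0.5 | at most 0.531 (parity) |

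In the last row, MDD on the same design has error $0.846$.

On the orthogonal design, the nearest-neighbor bound [2, Proposition 1] equals $\Phi(-\bar\delta)$. It is too small by a factor tending to $mL$ as $\bar\delta\to\infty$. On an ill-conditioned design it can exceed (6), which uses only the column norms.

### C. Many-Environment Settings

**Proposition 4.** *In the setting of Section II, fix $m$ and $\kappa>0$. Let $L\to\infty$ with $n_e\ge m$ and $\bar\delta_e^2=\kappa\ln L$ for all $e$.*

*(a) If $\kappa\ge2$, then $P^*_{\rm err}\to0$.*

*(b) If $1\le\kappa<2$, then $P^*_{\rm err}\to1/2$, while the error of MDD tends to $1$ uniformly over the designs obeying (8).*

*(c) If $\kappa<1$ and $m\ge3$, then $\liminf P^*_{\rm err}\ge1/2+2^{-m}$.*

*(d) If $1/2<\kappa<1$ and $m=2$, then $P^*_{\rm err}\to1/2$, while the best error with orthogonal designs tends to $3/4$.*

By (b), the constant $1/2$ in (6) and (9) cannot be increased for any $m$.

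*Proof.* Write $\bar\delta=\bar\delta_e$, and recall that $\Phi(-x)\sim\varphi(x)/x$. Thus $L\Phi(-\bar\delta)$ tends to $0$ if $\kappa\ge2$ and to $\infty$ if $\kappa<2$. Proposition 3 gives (a). It also gives $P^*_{\rm err}\ge1/2$ for large $L$ when $\kappa<2$.

If $\kappa\ge1$, the right side of (10) tends to $1/2$. Under MDD, the true support must beat its neighbor along the shortest column, so $p_e(s)\le\Phi(\bar\delta)$. This proves (b).

For the remaining parts, take any scheme. Since $\prod_ep_e\le\frac1L\sum_ep_e^L$, some environment $e$ satisfies
$$1-P_{\rm err}\le2^{-m}\sum_sp_e(s)^L\le2^{-m}|\mathcal C|+\frac1L,\qquad\mathcal C=\Big\{s:p_e(s)\ge1-\frac{\ln L}L\Big\}.\tag{12}$$
Write $a_i=a_i^e$, and define $D\sim2\ln L$ by $\Phi(-\sqrt D)=(\ln L)/L$. If the signals of distinct $s,s'\in\mathcal C$ in (3) are $2d$ apart, the Neyman–Pearson lemma gives $p_e(s)+p_e(s')\le2\Phi(d)$. Hence $d^2\ge D$.

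For (c), suppose $|\mathcal C|\ge2^{m-1}$, and let $T=\{i:\|a_i\|^2<D\}$. For $i\in T$, the set $\mathcal C$ contains at most one end of each edge in direction $i$, hence exactly one. Flipping two coordinates in $T$ therefore preserves $\mathcal C$. It follows that $\|s_ia_i+s_ja_j\|^2\ge D$ for $s\in\mathcal C$ and distinct $i,j\in T$.

- If $|T|\ge3$, both values of $s_is_j$ occur in $\mathcal C$. So $\|a_i\|^2+\|a_j\|^2\ge D$ for all pairs in $T$, and $\sum_i\|a_i\|^2\ge mD/2$.
- If $|T|=2$, the two columns in $T$ have total squared norm at least $D/2$, and $\sum_i\|a_i\|^2\ge(m-\frac32)D$.
- If $|T|\le1$, then $\sum_i\|a_i\|^2\ge(m-1)D$.

For $m\ge3$, every case gives $\kappa\ln L\ge D/2$, which is false for large $L$. Thus $|\mathcal C|\le2^{m-1}-1$, and (12) proves (c).

For (d), orthogonal columns have $d^2\le2\kappa\ln L<D$ for large $L$, so $|\mathcal C|\le1$. By (12) their error is at least $3/4-1/L$, and a constant guess attains $3/4$. Now take two columns pointing in the same direction, with lengths $(1-o(1))\bar\delta$, chosen unequal to avoid collisions. Decide only between the empty and the full support. The error is at most $1/2+L\Phi(-(2-o(1))\bar\delta)$, which tends to $1/2$. ∎

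## Appendix

### A. Three Gaussian Facts

Let $Z,Z'$ be independent standard normal scalars. Put $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$ and $r=\varphi/\Phi$.

**(F1)** The function $r$ is convex on $\mathbb R$ and satisfies $r'<0$ [12]. It decreases from $\infty$ to $0$.

**(F2)** Let $h$ be locally absolutely continuous, with $h'$ of polynomial growth. For $|\rho|<1$,
$$\frac d{d\rho}\,\mathsf E\big[h(Z_\rho)\mathbf 1\{Z\le\tau\}\big]=-\varphi(\tau)\,\mathsf E\,h'\big(\rho\tau+\sqrt{1-\rho^2}\,Z'\big).$$
This follows by integration by parts from Plackett's identity $\partial_\rho f=\partial_x\partial_yf$ for the standard bivariate normal density [13]. The expectation being differentiated is continuous on $[-1,1]$.

**(F3)** Let $V$ have the law of $Z$ given $Z\le\tau$. Then $\mathsf Eh(V+r(\tau))\le\mathsf Eh(Z)$ for every convex Lipschitz $h$.

To see this, we use the cut criterion of [14]. The variable $V+r(\tau)$ has mean zero. If $f$ is its density, then $f/\varphi$ increases from $0$ on $(-\infty,\tau+r(\tau)]$ and vanishes afterwards. So $f-\varphi$ is nonnegative on a bounded interval and nonpositive outside it. Let $\ell$ be the affine function that agrees with $h$ at the ends of this interval. Then $(h-\ell)(f-\varphi)\le0$ everywhere and $\int\ell\,(f-\varphi)=0$, which proves the claim.

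### B. Proof of Lemma 1

We use a convex transformation in the manner of [15]. Let $k=-\Phi\ln\Phi/\varphi>0$. Apply (F2) with $h=-\ln\Phi$ and $\tau=x$. The expectation equals $\Phi(x)$ at $\rho=0$ and $\Phi(x)-\Phi(x)\ln\Phi(x)$ at $\rho=1$. Hence
$$k(x)=\int_0^1\mathsf E\,r\big(\rho x+\sqrt{1-\rho^2}\,Z'\big)\,d\rho,$$
and $k$ is convex by (F1).

Let $g(x)=\Phi^{-1}(\Phi(x)^N)$, so that $g(x)\le x$. Differentiating $\ln(-\ln\Phi(g(x)))=\ln N+\ln(-\ln\Phi(x))$ gives $g'(x)=k(g(x))/k(x)$. Therefore
$$g''(x)=\frac{k(g(x))\,[k'(g(x))-k'(x)]}{k(x)^2}\le0.$$
It follows that $g(\delta+t)+g(\delta-t)\le2g(\delta)=0$. This says that $\Phi(g(\delta+t))+\Phi(g(\delta-t))\le1$, as required. The cases $t=\pm\infty$ are immediate. ∎

### C. A Splitting Inequality

Fix $\delta>0$. For $c=(c_+,c_-)\in(0,\infty)^2$, define $t=t(c)$ and $\omega_\pm=\omega_\pm(c)$ by
$$c_+\,r(\delta+t)=c_-\,r(\delta-t),\qquad\omega_\pm=\frac{c_\pm}{\Phi(\delta\pm t)}.\tag{13}$$
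By (F1), $t$ exists, is unique, and is a smooth increasing function of $c_+/c_-$. From (13),
$$\omega_+\varphi(\delta+t)=\omega_-\varphi(\delta-t),\qquad\text{that is,}\qquad\omega_+=e^{2\delta t}\omega_-.\tag{14}$$
Let
$$M(y;c)=\max\{\omega_+\varphi(y-\delta),\ \omega_-\varphi(y+\delta)\}.$$
The two branches cross at $y=-t$. The function $M$ has mass $c_+$ to the right of this point and $c_-$ to the left.

The weights $\omega_\pm$ are homogeneous of degree one in $c$. Both are also increasing in each coordinate of $c$. Indeed, raising $c_+$ raises $t$, hence $\omega_-$ by (13), hence $\omega_+$ by (14). The argument for $c_-$ is symmetric.

**Lemma 2.** *Let $c(u)\in(0,\infty)^2$ be smooth on an open interval. Put $M_u(y)=M(y-u;c(u))$ and $G^\pm_u(y)=c_\pm(u)\varphi(y-u)$. With $[x]^+=\max\{x,0\}$,*
$$\int[\partial_uM_u(y)]^+\,dy\le\sum_\pm\int[\partial_uG_u^\pm(y)]^+\,dy.\tag{15}$$
*The inequality is strict if $c_+\equiv c_-$.*

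*Proof.* Dots denote derivatives in $u$. Set
$$\tau_\pm=\delta\pm t,\qquad r_\pm=r(\tau_\pm),\qquad\theta=\dot t,\qquad b_\pm=\pm\dot\omega_\pm/\omega_\pm .$$
The number $K=\omega_\pm\varphi(\tau_\pm)=c_\pm r_\pm$ is positive and is the same for both signs. Differentiating (14) and the second part of (13) gives
$$b_++b_-=2\delta\theta,\qquad\pm\dot c_\pm/c_\pm=b_\pm+\theta r_\pm.\tag{16}$$

On the branch $\pm$ of $M_u$, substitute $z=\delta\mp(y-u)$. This branch is the larger one for $z<\tau_\pm$, and there $\partial_uM_u=\pm\omega_\pm\varphi(z)(b_\pm-z)$. Define
$$A(\rho)=\sum_\pm\omega_\pm\,\mathsf E\big[|b_\pm-Z_\rho|\,\mathbf 1\{Z\le\tau_\pm\}\big],\qquad|\rho|\le1,$$
$$B(\rho)=\sum_\pm c_\pm\,\mathsf E\,|b_\pm+\rho r_\pm-Z|,\qquad\rho\in\mathbb R.$$
Then $\int|\partial_uM_u|=A(1)$, and (16) gives $\sum_\pm\int|\partial_uG_u^\pm|=B(\theta)$. Without absolute values, both expressions equal $\dot c_++\dot c_-$. So (15) is equivalent to $A(1)\le B(\theta)$.

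Let $\rho_0$ be the point of $[-1,1]$ nearest to $\theta$. We show that
$$A(1)\le A(\rho_0)\le B(\rho_0)\le B(\theta).\tag{17}$$
Let $\Psi=2\Phi-1$. It is odd and strictly increasing, so $\Psi(x)+\Psi(x')$ has the sign of $x+x'$.

*First inequality.* By (F2),
$$A'(\rho)=K\sum_\pm\Psi\Big(\frac{b_\pm-\rho\tau_\pm}{\sqrt{1-\rho^2}}\Big).$$
By (16) and $\tau_++\tau_-=2\delta$, this has the sign of $\theta-\rho$. So $\rho_0$ is the unique maximizer of $A$.

*Second inequality.* For each sign, apply (F3) with $\tau=\tau_\pm$ and
$$h(z)=\mathsf E\,\big|b_\pm+\rho r_\pm-\rho z-\sqrt{1-\rho^2}\,Z'\big|.$$
Since $\omega_\pm\Phi(\tau_\pm)=c_\pm$, we obtain $A(\rho)\le B(\rho)$ for all $|\rho|\le1$.

*Third inequality.* There is nothing to prove if $|\theta|\le1$. The derivative $B'(\rho)=K\sum_\pm\Psi(b_\pm+\rho r_\pm)$ has the sign of $2\delta\theta+\rho(r_++r_-)$. It is positive on $[1,\theta]$ if $\theta>1$, and negative on $[\theta,-1]$ if $\theta<-1$.

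This proves (17). If $c_+\equiv c_-$, then $\theta=\rho_0=0$, and the first inequality is strict. ∎

**Lemma 3.** *Let $a,v_1,\dots,v_J\in\mathbb R^n$ with $\|a\|=\delta$, and let $c_j=(c_{j,+},c_{j,-})\in(0,\infty)^2$. Then*
$$\int\max_{j,\pm}\ \omega_\pm(c_j)\,\varphi_n(y-v_j\mp a)\,dy\le\sum_\pm\int\max_j\ c_{j,\pm}\,\varphi_n(y-v_j)\,dy.\tag{18}$$
*The inequality is strict if $c_{j,+}=c_{j,-}$ for all $j$ and the numbers $\langle v_j,a\rangle$ are not all equal.*

*Proof.* Integrate first along lines parallel to $a$. On each line, the transverse Gaussian factor multiplies both entries of $c_j$ by the same positive number. By the homogeneity of $\omega_\pm$, it suffices to prove, for $u_j=\langle v_j,a\rangle/\delta$ and arbitrary positive pairs $c_j$, that
$$\int_{\mathbb R}\max_jM(y-u_j;c_j)\,dy\le\sum_\pm\int_{\mathbb R}\max_jc_{j,\pm}\varphi(y-u_j)\,dy.\tag{19}$$

Let $u_0=\min_ju_j$ and $I=[u_0,\max_ju_j]$. Let $\psi_\pm$ be the least concave function on $I$ with $\psi_\pm(u_j)\ge\ln c_{j,\pm}-u_j^2/2$ for all $j$. It is piecewise affine. Put $c_\pm(u)=\exp(\psi_\pm(u)+u^2/2)$, and define $M_u$ and $G_u^\pm$ as in Lemma 2. Then
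$$G_u^\pm(y)=\varphi(y)\exp(\psi_\pm(u)+uy).$$
For fixed $y$ this function is unimodal in $u$. Its maximum is attained at an endpoint of $I$ or at a corner of $\psi_\pm$, and at such a point one of the constraints on $\psi_\pm$ is tight. Hence
$$\max_jc_{j,\pm}\varphi(y-u_j)=\max_{u\in I}G_u^\pm(y)=G_{u_0}^\pm(y)+\int_I[\partial_uG_u^\pm(y)]^+\,du.\tag{20}$$

Next, $c_\pm(u_j)\ge c_{j,\pm}$, the function $M$ is nondecreasing in $c$, and $u\mapsto M_u(y)$ is Lipschitz on $I$. Hence
$$\max_jM(y-u_j;c_j)\le\max_{u\in I}M_u(y)\le M_{u_0}(y)+\int_I[\partial_uM_u(y)]^+\,du.\tag{21}$$

Integrate (20) and (21) over $y$. The initial terms match, because $\int M_{u_0}=c_+(u_0)+c_-(u_0)$. Lemma 2 applies at all but finitely many $u\in I$, so Tonelli's theorem gives (19).

Under the conditions for strictness, $I$ has positive length and $c_+\equiv c_-$ on every line. The strict case of Lemma 2 then applies. ∎

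### D. Proof of Proposition 1

For a family $\mathbf t=(t_1,\dots,t_m)$ of real-valued threshold functions, let
$$\ell_{\mathbf t}(s)=\sum_i\ln\Phi\big(\delta_i+s_it_i(s_{-i})\big).$$

**Step 1: a weighted inequality.** We claim that, for every decoder and every $\mu:\{\pm1\}^m\to(0,\infty)$,
$$\sum_s\mu(s)\ln p(s)\le\sup_{\mathbf t}\sum_s\mu(s)\,\ell_{\mathbf t}(s).\tag{22}$$
This is a Gaussian extension of Han's inequality [10]. In the limit of zero signal, with $p=\mu$ a probability vector, it reads $H(s)\ge\sum_iH(s_i\mid s_{-i})$.

We use induction on $m$. For $m=0$ the claim says that $p\le1$. For $m\ge1$ we may assume $p>0$, since otherwise the left side is $-\infty$. Write $s=(j,\pm)$ with $j\in\{\pm1\}^{m-1}$, and let $v_j=\sum_{i<m}j_ia_i$.

Let $\mathcal D$ be the closure of the set of success vectors of randomized decoders of $j$ from $v_j$ plus standard Gaussian noise. It is compact and convex, and it contains a positive vector. For each sign, choose $q_\pm\in\mathcal D$ maximizing $\sum_j\mu(j,\pm)\ln q(j)$. These maximizers are positive. Put
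$$c_{j,\pm}=\frac{\mu(j,\pm)}{q_\pm(j)}.$$
Differentiating along the segment from $q_\pm$ to any $q\in\mathcal D$ gives $\sum_jc_{j,\pm}q(j)\le\sum_j\mu(j,\pm)$. Take for $q$ the success vector of the decoder that maximizes $c_{j,\pm}\varphi_n(y-v_j)$ over $j$. This yields
$$\int\max_jc_{j,\pm}\varphi_n(y-v_j)\,dy\le\sum_j\mu(j,\pm).\tag{23}$$

Now use Lemma 3 with $a=a_m$ and $\delta=\delta_m$. For any decoder, $\sum_{j,\pm}\omega_\pm(c_j)p(j,\pm)$ is at most the left side of (18). By (13), (18) and (23),
$$\sum_{j,\pm}\mu(j,\pm)\,\frac{p(j,\pm)}{q_\pm(j)\,\Phi(\delta_m\pm t(c_j))}\le\sum_{j,\pm}\mu(j,\pm).$$
Since $\ln x\le x-1$, it follows that
$$\sum_s\mu(s)\ln p(s)\le\sum_{j,\pm}\mu(j,\pm)\ln q_\pm(j)+\sum_{j,\pm}\mu(j,\pm)\ln\Phi(\delta_m\pm t(c_j)).$$

The induction hypothesis extends by continuity to the positive vectors of $\mathcal D$. Apply it to $q_+$ with weights $\mu(\cdot,+)$ and to $q_-$ with weights $\mu(\cdot,-)$. The two resulting families of thresholds can be combined, because $t_i$ may depend on $s_m$ for $i<m$. Taking $t_m(j)=t(c_j)$ proves (22).

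**Step 2: one family of thresholds for all supports.** Each $\ell_{\mathbf t}(s)$ is concave in $\mathbf t$. Hence
$$\mathcal K=\{z\in\mathbb R^{\{\pm1\}^m}:\ z\le\ell_{\mathbf t}\text{ coordinatewise for some }\mathbf t\}$$
is convex. Suppose that $p>0$ and that $\ln p$ lies outside the closure of $\mathcal K$. Strict separation gives a vector $\mu$ with
$$\langle\mu,\ln p\rangle>\sup_{z\in\mathcal K}\langle\mu,z\rangle.$$
Coordinates of points of $\mathcal K$ can be decreased freely, so $\mu\ge0$. All points of $\mathcal K$ are nonpositive, so the strict inequality survives when a small positive constant is added to every entry of $\mu$. This contradicts (22).

Thus $\ln p$ is a limit of points of $\mathcal K$. A subsequence of the corresponding thresholds converges in $[-\infty,\infty]$, and its limit satisfies (5). If $p$ has zero entries, mix the decoder with a uniform guess, let the weight of the guess tend to zero, and pass to a convergent subsequence once more. ∎

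### E. Equality in Proposition 2

Suppose that $\Lambda<1$ and that equality holds in (6). Then both inequalities in (7) are equalities for every $s$. The constant $1$ has positive weight $1-\Lambda$ in the arithmetic–geometric mean inequality, so every $\xi_{e,i}(s)$ equals $1$. It follows that $p_e(s)=\prod_i\Phi(\delta_{e,i})$ for all $e$ and $s$.

Fix $e$ and drop it from the notation. For $0\le l\le m$, let
$$W_l=\int\max_s\varphi_n\Big(y-\sum_{i\le l}s_ia_i\Big)\,dy.$$
Then $W_0=1$ and
$$W_m\ge\sum_sp(s)=\prod_{i=1}^m2\Phi(\delta_i).\tag{24}$$

Apply Lemma 3 with $a=a_l$, with the signed sums of $a_1,\dots,a_{l-1}$ as the $v_j$, and with all $c_{j,\pm}=\Phi(\delta_l)$. Here $t=0$ and $\omega_\pm=1$, so $W_l\le2\Phi(\delta_l)W_{l-1}$. This is strict unless $a_l$ is orthogonal to $a_1,\dots,a_{l-1}$.

By (24), none of these $m$ inequalities is strict, so the columns are orthogonal. Moreover, (24) is an equality. The decoder therefore selects a signal of maximum likelihood for almost every observation, which is MDD. ∎
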